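# The critical mini-batch size in the online Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Online variational Bayes replaces the posterior by a Gaussian after each mini-batch. Lee, Choi and Chae showed that the result is close to the full posterior when the mini-batch size $n$ is large. Their models are well specified, concave, stochastically linear, regular near the true parameter and of controlled growth away from it. With $N$ observations they require $n\gg p^3$ in polynomially growing dimension $p$, and $n\gg(\log N)^4$ in fixed dimension. We determine how far these conditions can be weakened.

Under the same assumptions, $n\ge C(p\vee\log N)$ gives total variation error $O\big((p\vee\log N)\log(eN/n)/\sqrt N\big)$. For $p\ge2$ and $N\ge p^2$, this condition is sharp up to the constant. For smaller diverging $n$, we construct admissible models and priors whose online posterior is inconsistent although the full posterior is asymptotically normal. When the dimension $p\ge2$ and the prior are fixed, the critical exponent of $\log N$ is $1-1/p$. Every larger exponent suffices, and every smaller one fails in some admissible model with probability bounded away from zero. The examples use independent, non-identically distributed observations whose design depends on $N$.

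## 1 Introduction

A Bayesian who receives data in a stream can use each posterior as the next prior. Outside conjugate models the posterior must be simplified along the way, and the data that could later correct a poor simplification are discarded. This raises the question of how many observations should be collected between two simplifications.

Let $N=nT$ independent observations arrive in mini-batches $\mathbf D_1,\dots,\mathbf D_T$ of size $n$, with log-likelihoods $L_1,\dots,L_T$ on $\mathbb R^p$. Starting from a Gaussian prior $\Pi_0$, online variational Bayes computes

$$
\widetilde\Pi_t(d\theta)\propto e^{L_t(\theta)}\,\Pi_{t-1}(d\theta),\qquad 
\Pi_t=\operatorname*{argmin}_{Q\text{ Gaussian}}\mathrm{KL}(Q\,\|\,\widetilde\Pi_t).\tag{1}
$$

Put $p_*=p\vee\log N$. The online Bernstein–von Mises (BvM) theorem of Lee, Choi and Chae (2026), cited below as LCC, bounds the total variation distance between $\Pi_t$ and the full posterior $\Pi(\cdot\mid\mathbf D_{1:t})$ by a multiple of $(p_*^3/n)^{1/2}$. It assumes $n\gtrsim p_*^2(1\vee\log^2T)$. LCC obtain $p_*^2$ in place of $p_*^3$ for Laplace updates, and leave this improvement open for (1).

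Our main goal is to find the smallest $n$ for which the final distribution $\Pi_T$ can be trusted under their model assumptions. The table summarizes the answer.

| Regime | Sufficient in LCC | Sufficient here | Inconsistent example here |
|---|---|---|---|
| $N=p^{\nu}$, fixed $\nu>2$ | $n\gg p^3$ | $n\ge Cp$ | $n\le cp$ |
| fixed $p\ge2$, priors allowed by LCC | $n\gg(\log N)^4$ | $n\ge C\log N$ | $1\ll n\le c\log N$ |
| fixed $p\ge2$, fixed prior | $n\gg(\log N)^4$ | $n\ge(\log N)^{1-1/p+\varepsilon}$ | $n\le(\log N)^{1-1/p-\varepsilon}$ |

In the first two rows the failure has probability tending to one. In the third its probability is bounded away from zero, and the regularity constants of the example depend on $p$ and $\varepsilon$. Our upper bound also gives the rate $(p_*^2/n)^{1/2}$ uniformly in $t$, which settles the question left open in LCC.

Section 2 states the assumptions and Section 3 explains the mechanism. Sections 4 and 5 present the lower and upper bounds, and Section 6 discusses their scope. Proofs are in the Appendix.

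### 1.1 Related works

Sequential variational updates were developed by Broderick et al. (2013). Lambert, Bonnabel and Bach (2022) study the Gaussian recursion (1). For a single batch, sharp dimension dependence of Gaussian approximations is studied by Katsevich (2023) and Katsevich and Rigollet (2024).

Apart from LCC, the closest work is Lee, Choi, Kim and Chae (2026). They replace (1) by an explicit second-order update, preceded by a warm start of order $p\log p$ observations. Under local bounds on individual Hessians, they obtain a BvM error of order $p\log^2N/\sqrt N$ at a fixed confidence level. Their update evaluates the likelihood at one point, whereas (1) integrates it over $\mathbb R^p$, and our examples exploit this integration. Ohn (2026) studies the predictive regret of approximate online posteriors. We know of no published lower bound showing that (1) needs mini-batches that grow with $p$ or $N$.

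Several ingredients are borrowed. That the projection in (1) avoids regions of small density is well known (Minka, 2005). Summing Taylor remainders along the path is the method of LCC and of Luo and Song (2020). Logarithmic Sobolev inequalities were applied to posterior approximation by Dehaene (2019) and by Kasprzak, Giordano and Broderick (2022). Telescoping log-determinants are standard in online learning (Hazan, Agarwal and Kale, 2007).

### 1.2 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_\Omega^2=v^\top\Omega v$, $d_V$ for total variation, and $Q[f]=\int f\,dQ$. For vectors, matrices and functions, the subscript $1{:}t$ denotes a sum over the first $t$ mini-batches. Limits are taken as $N\to\infty$, with $p$, $n$ and the model allowed to depend on $N$. The constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Assumptions

The model is well specified with true parameter $\theta_0$. Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le1/2\}$. We use the following conditions from LCC, with constants $K_{\min}>0$, $K_{\max}\ge1$ and $\delta\in(0,1]$.

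**(A)** Each $L_t$ is concave and $C^4$ on $\mathbb R^p$. The model is stochastically linear, meaning that $L_t-\mathbb EL_t$ is affine in $\theta$. On $\mathcal B$,

$$
K_{\min}nI\preceq-\nabla^2L_t\preceq K_{\max}nI,\qquad \|\nabla^3L_t\|\vee\|\nabla^4L_t\|\le K_{\max}n .
$$

For every $r>0$,

$$
\sup_{\|\theta-\theta_0\|\le 1/2+r}\|\nabla^3L_t(\theta)\|\le K_{\max}Ne^{8p}\,e^{(\sqrt p+\sqrt{2\log N}-3)r}.\tag{2}
$$

**(P)** $\Pi_0=\mathcal N(\mu_0,\Omega_0^{-1})$, where $\|\Omega_0\|\le K_{\max}p_*$ and $\|\mu_0-\theta_0\|_{\Omega_0}\le\delta\sqrt n$.

Our $p_*$ is within a factor two of the one in LCC. They also assume deviation bounds for the score, their condition (A1∗). Our upper bounds do not need that condition, and our examples satisfy it.

### 2.2 The update equations

Translate so that $\theta_0=0$. Under (A),

$$
L_t(\theta)-L_t(0)=\xi_t^\top\theta-\psi_t(\theta).
$$

Here the $\xi_t$ are independent and centered, and $\psi_t$ is deterministic and convex with $\psi_t(0)=0$ and $\nabla\psi_t(0)=0$. Write $\Pi_t=\mathcal N(\mu_t,\Sigma_t)$, $\Omega_t=\Sigma_t^{-1}$ and $h_t=\Omega_t\mu_t$.

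Let $\widetilde\Pi_t\propto e^{-V}$. The objective in (1) is finite by (2). It is strictly convex and coercive in $(\mu,\Sigma^{1/2})$, so it has a unique minimizer. Its stationarity conditions are $\Pi_t[\nabla V]=0$ and $\Pi_t[\nabla^2V]=\Omega_t$ (Opper and Archambeau, 2009). With $g_t=\Pi_t[\nabla\psi_t]$ and $H_t=\Pi_t[\nabla^2\psi_t]$, they give

$$
\Omega_t=\Omega_{t-1}+H_t,\qquad \Omega_{t-1}(\mu_t-\mu_{t-1})=\xi_t-g_t,\qquad h_t=h_{t-1}+\xi_t+H_t\mu_t-g_t.\tag{3}
$$

Gaussian integration by parts also gives

$$
\Pi_t[X^\top\nabla V]=\operatorname{div}X\quad\text{for every affine vector field }X.\tag{4}
$$

## 3 High-level overview

This section is informal. Our examples are Gaussian location models with a few additional observations, which we call *barriers*. The likelihood of a barrier is almost one near $\theta_0$ and falls steeply beyond some boundary. Barriers barely affect the full posterior, but they affect (1) in two ways.

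First, a distant barrier makes the Gaussian narrower while hardly moving its mean. The procedure thus gains confidence in its current error. Subsequent data with correlated coordinates transfer this error, enlarged, to a coordinate of lower precision. Repeating these two steps around the coordinates amplifies the error.

Second, a barrier between $\theta_0$ and the current mean presses the Gaussian against its boundary and sharply increases the precision. A sequence of slowly advancing barriers raises the precision above $N$. The remaining data then cannot bring the mean back.

The exponent $1-1/p$ measures the best possible amplification. When precision is added without moving the mean, $\mu^\top\Omega\mu/\det\Omega$ cannot increase. With a fixed prior, this ratio is of order $n^{-p}$ after one mini-batch. By (2), distant barriers lose their effect at precision about $\log N$. Hence $\|\mu\|^2$ can reach about $(\log N)^{p-1}/n^p$, which is of order one when $n=(\log N)^{1-1/p}$.

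In high dimension no amplification is needed. When $n\le cp$, the entropy of the other coordinates can displace one coordinate of the mean by a constant.

## 4 Lower bounds for the mini-batch size

We say that $\Pi_T$ is *trapped* if $\Pi_T(\|\theta-\theta_0\|\le1)\le1/N$. The first result shows that the dimension forces large mini-batches, even when the prior is centered at the truth.

**Theorem 1 (Dimension).** There is a universal $c>0$ with the following property. Suppose that $p^2\le N\le e^{p/4}$ and $1\le n\le cp$. For large $N$ there is a model satisfying (A), with $K_{\min}=1$ and $K_{\max}=2$, such that under the prior $\mathcal N(\theta_0,I)$,

$$\mathbb P(\Pi_T\text{ is trapped})\to1 .$$

The length of the stream also forces large mini-batches, already in dimension two.

**Theorem 2 (Length of the stream).**

(a) For every $\delta\in(0,1]$ there is $c>0$ with the following property. Suppose that $p\ge2$, $N\ge p^2$, $n\to\infty$ and $n\le cp_*$. For large $N$ there are a model satisfying (A) with universal constants, and a prior satisfying (P), such that $\mathbb P(\Pi_T\text{ is trapped})\to1$.

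(b) Fix $p\ge2$ and $0<\gamma<1-1/p$, and suppose that $1\le n\le(\log N)^\gamma$. For large $N$ there is a model satisfying (A), with constants depending only on $(p,\gamma)$, such that under the prior $\mathcal N(\theta_0,I)$,

$$\liminf\mathbb P(\Pi_T\text{ is trapped})>0 .$$

In all these examples the full posterior is consistent and within $o_P(1)$ of a Gaussian (Lemma 5). On the event that $\Pi_T$ is trapped, its total variation distance from the full posterior is therefore $1-o_P(1)$.

## 5 Online Bernstein–von Mises theorem at the critical size

The next theorem matches Theorems 1 and 2(a).

**Theorem 3.** Suppose that (A) and (P) hold. There are $C$ and $K$, depending only on $(K_{\min},K_{\max})$, such that if $n\ge Cp_*$, then with probability at least $1-e^{-p_*}$,

$$
d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)\le K\,\frac{p_*\log(et)}{\sqrt{nt}}\qquad\text{for all }t\le T .
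$$

The right side is at most $2K(p_*^2/n)^{1/2}$. It also tends to zero as $t$ grows. Thus $\Pi_T$ can be accurate even when the mini-batches are too small to guarantee a good Gaussian approximation at the first step.

The last theorem matches Theorem 2(b).

**Theorem 4.** Fix $p\ge1$, $K_{\min}$, $K_{\max}$, $\theta_0$, a Gaussian prior, and $\gamma>1-1/p$. If (A) holds and $n\ge(\log N)^\gamma$, then

$$
d_V\big(\Pi_T,\Pi(\cdot\mid\mathbf D_{1:T})\big)=O_P\big(N^{-1/2}\log^2N\big).
$$

## 6 Discussion

The mini-batch size and the total sample size play different roles. Mini-batches of order $p_*$ keep the recursion in the region where the model is regular. Once this is ensured, the final accuracy is governed by $N$, up to a logarithm.

Our lower bounds concern the model class of LCC. They use its freedom to vary the distribution of the observations, and the steep likelihoods that (2) permits away from $\theta_0$. They do not determine the threshold for identically distributed data or for any particular regression model. In Theorem 2(b), the ratio $K_{\max}/K_{\min}$ grows as $\gamma$ approaches $1-1/p$, and we do not know the critical exponent for a prescribed ratio. We make no optimality claim for the factor $\log(et)$ in Theorem 3.

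## Appendix A. Proofs for Section 4

Throughout this appendix $\theta_0=0$, $N\ge p_*^2$, $n\le p_*$, and $N$ is large. The current Gaussian has parameters $\mu,\Sigma,\Omega,h$. Positive subscripts on these symbols and on $\theta$ denote coordinates.

### A.1 The models

Let $b(x)=\log(1+e^x)$. Then $b(x)\le e^x$, and $|b^{(j)}(x)|\le1\wedge e^x$ for $1\le j\le4$.

Mini-batch $t$ consists of $n$ independent $\mathcal N(\theta,J_t^{-1})$ vectors, where $J_t\succeq I$ is deterministic. Its first observation may carry one further independent component, a barrier, of one of three types.

**(B1)** $Y\sim\mathrm{Bernoulli}\big(b'(a(\theta_k-r))\big)$, with $a=e^{p_*/4}$ and $r\ge1$. For this type put $M=1$.

**(B2)** $Y\sim\mathrm{Binomial}\big(M,b'(a(\theta_k-r))\big)$, with $a=p_*^4$, $M=\lceil Np_*^5\rceil$ and $r\ge2$.

**(B3)** Write $\theta=(\theta_1,\theta_\perp)$ and $u(\theta)=p(\|\theta_\perp\|^2-\theta_1-1)$. We observe $Y\sim\mathrm{Bernoulli}(b'(u(\theta)))$ and $Z$. Here $Z\sim\mathcal N(2p\theta_\perp,2pI)$ if $Y=1$, and $Z=0$ otherwise. This type is used at most once, and only when $N\le e^{p/4}$.

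Up to constants, the log-likelihood is $aY\theta_k-w$ with $w=Mb(a(\theta_k-r))$ for the first two types. For the third it is $-pY\theta_1+Z^\top\theta_\perp-w$ with $w=b(u)$. In each case $w$ is convex and deterministic.

**Lemma 5.** Suppose that $K_{\max}=1+\max_t\|J_t\|$ is bounded and that (P) holds. Then (A) holds with $K_{\min}=1$, and all responses $Y$ vanish with probability at least $1-N^{-3}$. The full posterior is consistent and within $o_P(1)$ of a Gaussian in total variation. Condition (A1∗) of LCC holds with bounded $M_n$.

*Proof.* On $\mathcal B$ the argument of $b$ is at most $-a/2$, or $-p/4$ for (B3). Hence the functions $w$ and their first four derivatives are $o(1)$ on $\mathcal B$, even after summing over all barriers. This gives the local conditions in (A).

For (2), consider the three types in turn. The third derivative of (B1) is at most $e^{3p_*/4}\le Ne^{8p}$. That of (B2) is $o(1)$ for $\|\theta\|\le3/2$, and is everywhere at most $2Np_*^{17}\le Ne^{\sqrt p+\sqrt{2\log N}-3}$. That of (B3) is at most $Cp^3(1+\|\theta\|)^3$. So (2) holds.

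A nonzero response has probability at most $Me^{-a}$ for (B1) and (B2), and at most $e^{-p}\le N^{-4}$ for (B3). A union bound gives the stated probability.

When all responses vanish, the full posterior is the conjugate Gaussian posterior reweighted by $e^{-\sum w}$. This weight is at most one, and is $1-o(1)$ on $\mathcal B$. The conjugate posterior has second moment $O_P(p/N+\|h_0\|^2/N^2)=o_P(1)$. This proves the claims about the full posterior.

Finally, on the same event, every score and partial sum of scores is within distance one of its Gaussian part. The Gaussian norm deviation inequality therefore gives (A1∗), with $\mathbf V_t=9K_{\max}nI$ and $\mathbf V_{1:t}=t\mathbf V_t$ in the notation of LCC. ∎

From now on we analyze the recursion with all responses $Y$ set to zero. It agrees with the actual recursion with probability tending to one. Each update splits into the exact Gaussian step

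$$
\Omega\leftarrow\Omega+nJ_t,\qquad h\leftarrow h+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,nJ_t),
$$

followed by the projection of the resulting Gaussian times $e^{-w}$.

### A.2 The effect of one barrier

Consider (B1) or (B2). Let the marginal of $\theta_k$ be $\mathcal N(m,s^2)$ before the projection, and let $U\sim\mathcal N(\bar m,\bar s^2)$ have the marginal law after it. Put $f=\mathbb Ew'(U)>0$ and $\lambda=\mathbb Ew''(U)>0$. The stationarity conditions and the Sherman–Morrison formula give

$$
\Omega\leftarrow\Omega+\lambda e_ke_k^\top,\quad h\leftarrow h+(\lambda\bar m-f)e_k,\quad \bar m=m-s^2f,\quad \bar s^{-2}=s^{-2}+\lambda .\tag{5}
$$

Let $S$ be an independent standard logistic variable, and let $\varphi$ be the density of $U-S/a$. Since $b'$ is the distribution function of $S$,

$$
f=Ma\,\mathbb P(U-S/a>r),\qquad \lambda=Ma\,\varphi(r).\tag{6}
$$

At $\rho=r-a^{-1}\log M$ we have $w(\rho)\le1$. Convexity and $w\ge0$ give $w(\rho)\ge\mathbb E[w'(U)(\rho-U)]=f(\rho-\bar m)-\lambda\bar s^2$. As $\lambda\bar s^2\le1$,

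$$
f\cdot(r-a^{-1}\log M-\bar m)\le2.\tag{7}
$$

**Lemma 6 (A distant barrier).** Consider (B1) with $r^2=p_*/(4W)\ge1$. If $0\le m\le r/2$ and $8\le s^{-2}\le W/8$, then $W/8\le\lambda\le64W$. If also $m\ge16s^2$, then $h_k$ increases by an amount in $[\lambda m/2,\lambda m]$.

*Proof.* By (7), $f\le4$. Thus $\bar m\ge-1/2$, and $r/2\le r-\bar m\le3r/2$. Put $y=\bar s^{-2}$ and note that $\log a=r^2W$.

Restricting to $|S|/a\le r/2$ in (6) gives $y\ge\lambda\ge\frac a4\sqrt y\,e^{-2r^2y}$. Hence $e^{3r^2y}\ge a/4$, so $y\ge W/4$ and $\lambda\ge W/8\ge8$.

In the convolution defining $\varphi(r)$, one of the two summands is at least $r/4$ from its center. Therefore

$$
\lambda\le a\sqrt y\,e^{-r^2y/32}+a^2e^{-a/4}.
$$

If $y>64W$, this is at most $\sqrt y\,e^{-y/64}+1<5$, a contradiction. So $\lambda\le y\le64W$.

Finally, $\lambda\bar m-f=\lambda m-f(\lambda s^2+1)$. Since $\lambda s^2\ge1$, the subtracted term is at most $8\lambda s^2\le\lambda m/2$. ∎

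**Lemma 7 (A barrier below the mean).** Consider (B2). If $m\ge r+\eta$ with $\eta>0$, then

$$
r-\frac{\log M}{a}-\frac{2s^2}{\eta}\le\bar m\le m,\qquad 
\bar s^2\le\max\Big\{\frac{16s^4}{\eta^2},\frac{4s^2}{a\eta},\frac{2m}{Ma}\Big\}.
$$

*Proof.* If $\bar m>r$, then $f\ge Ma/2$ by (6). Thus $\bar s^2\le s^2=(m-\bar m)/f\le2m/(Ma)$, and both claims hold.

If $\bar m\le r$, then $f\ge\eta/s^2$, and (7) gives the first claim. The density $\varphi$ is log-concave and symmetric about $\bar m$, so its hazard rate is nondecreasing. By (6), $\lambda/f\ge2\varphi(\bar m)$.

A density of variance $v$ has supremum at least $(12v)^{-1/2}$, and here $v=\bar s^2+\pi^2/(3a^2)$. It follows that

$$\bar s^{-2}\ge\lambda\ge \frac{f}{4(\bar s\vee a^{-1})}.$$

Hence $\bar s\le4/f$ or $\bar s^2\le4/(af)$. ∎

### A.3 Trapping

We work with the first $d\le p$ coordinates. When $d<p$, the other coordinates are independent under the prior, have unit information per observation and meet no barrier. They then decouple from the recursion, and $\mu,\Omega,h,J_t$ refer to the first $d$ coordinates.

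Let $c_0\in(0,1)$ be a small universal constant. Consider the following condition, where $k$, $\omega$ and $R$ are deterministic, $\omega\to\infty$ and $4\le R\le p_*$:

$$
\omega I\preceq\Omega\preceq p_*^3I,\qquad \mu_k\ge4,\qquad\|\mu\|\le R,\qquad R^2\omega\ge4d,\qquad R^2n\le c_0\omega.\tag{8}
$$

**Proposition 8.** Suppose that (8) holds at a deterministic time by which at most $N/2$ observations have been used. There is a deterministic continuation, with $J_t=I$ and barriers of type (B2), for which $\Pi_T$ is trapped with conditional probability $1-o(1)$, uniformly over states satisfying (8).

*Proof.* Put $v_*=1/(Np_*^7)$ and $i_*=\lceil\log_2(1/v_*)\rceil=O(\log N)$. For $i\le i_*$, give the $i$-th subsequent mini-batch a barrier in coordinate $k$ at $r_i=2+1/i$. Use no barriers afterwards. There is room for this because $ni_*=o(N)$. With $r_0=4$, we have $r_{i-1}-r_i\ge i^{-2}$.

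Number the Gaussian scores from the start of the continuation. Since $R^2\omega\ge4d$, Gaussian concentration gives $\|\zeta_i\|\le iR\sqrt{n\omega}$ for all $i\le i_*$, except with probability at most $\sum_ie^{-i^2R^2\omega/8}=o(1)$. We work on this event.

Let $\mathcal N(m_i,s_i^2)$ be the marginal of $\theta_k$ after $i$ of these mini-batches, and put $v_i=(2^{-i}s_0^2)\vee v_*$. Since $p_*^{-3}\le s_0^2\le1/\omega$,

$$
i^4v_{i-1}\le Cs_0^2=o(1)\qquad(1\le i\le i_*),\tag{9}
$$

with $C$ universal. We prove by induction that

$$
s_i^2\le v_i,\qquad r_i-\frac1{4(i+1)^2}\le m_i\le R+\sum_{j\le i}\frac1{4j^2}.\tag{10}
$$

This holds for $i=0$.

*Step 1: the other coordinates.* Mark initial values by $\circ$ and the coordinates other than $k$ by $\perp$. By (5), the off-diagonal column $\beta=\Omega_{\perp k}$ stays constant. After $i$ Gaussian steps, $\Omega_{\perp\perp}=\Omega^\circ_{\perp\perp}+niI$. Therefore the vector

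$$\nu=\Sigma e_k/\Sigma_{kk}=(1,-\Omega_{\perp\perp}^{-1}\beta)$$

satisfies $1\le\|\nu\|^2\le\|\nu^\circ\|^2\le1/(\omega s_0^2)$. Moreover,

$$
\mu_\perp=\Omega_{\perp\perp}^{-1}\Big(\Omega^\circ_{\perp\perp}\mu^\circ_\perp+\sum_{j\le i}\zeta_{j,\perp}+\beta(m_0-m_i)\Big).
$$

So (10) at time $i$ implies $\|\mu\|\le C(R\|\nu^\circ\|+i^2)$ at that time.

*Step 2: the induction.* Assume (10) at time $i-1$. The next Gaussian step reduces the marginal variance and changes the marginal mean by $e_k^\top(\Omega+nI)^{-1}(\zeta_i-n\mu)$. By Step 1 and (9), the absolute value of this change is at most

$$
v_{i-1}\|\nu^\circ\|\big(\|\zeta_i\|+n\|\mu\|\big)\le C\,\frac{v_{i-1}}{s_0^2}\,i^2R\sqrt{\frac n\omega}\le\frac{C\sqrt{c_0}}{i^2}\le\frac1{4i^2},\tag{11}
$$

provided $c_0$ is small. Lemma 7 therefore applies with $\eta=1/(2i^2)$. It gives

$$
s_i^2\le\max\Big\{64i^4v_{i-1}^2,\ \frac{8i^2v_{i-1}}a,\ \frac{2(R+1)}{Ma}\Big\}\le\frac{v_{i-1}}2\vee v_*\le v_i
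$$

and

$$
m_i\ge r_i-\frac{\log M}a-4i^2v_{i-1}\ge r_i-\frac1{4(i+1)^2}.
$$

Here we used (9), $a=p_*^4$ and $i_*\vee\log M=O(p_*)$. Barriers only decrease the marginal mean, so the upper bound in (10) follows from (11).

*Step 3: the rest of the stream.* The remaining mini-batches amount to one exact Gaussian step of size at most $N$. Its score has norm at most $p_*\sqrt N$ with probability $1-o(1)$. Step 1 gives $\|\nu^\circ\|\le p_*^{3/2}$ and $\|\mu\|\le Cp_*^{5/2}$. As in (11), the marginal mean changes by at most $Cv_*Np_*^4=o(1)$.

Thus under $\Pi_T$ the coordinate $\theta_k$ has mean at least $3/2$ and variance at most $v_*$. Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Theorem 1

Let $\epsilon>0$ be a small universal constant, and take $c=c_0\epsilon^2/16$ and $d=p$. Use $J_t=I$ throughout. Choose $t_0$ with $\omega=1+nt_0\in[\epsilon p,2\epsilon p]$. Place a barrier (B3) in mini-batch $t_0$, and none before it.

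Then $Q=\Pi_{t_0}$ is the Gaussian projection of the density proportional to $e^{-V}$, where

$$
V(\theta)=\tfrac\omega2\|\theta\|^2-z^\top\theta+b(u(\theta)),\qquad z=\zeta_{1:t_0}.
$$

With probability tending to one, $\|z\|^2\le2\omega p$. Convexity and (4) give $Q[V]\le V(0)+p\le p+1$. Since $z^\top\theta\le\frac\omega4\|\theta\|^2+2p$, we obtain

$$\tfrac\omega4Q[\|\theta\|^2]+Q[b(u)]\le4p.$$

As $b(u)\ge u\vee0$, this implies

$$
Q[\|\theta\|^2]\le16/\epsilon,\qquad Q[\|\theta_\perp\|^2]\le\mu_1+5.\tag{12}
$$

Suppose that $\mu_1<4$. By (12) and $\Omega\succeq\omega I$, we then have $Q[\|\theta\|^2]\le35$. Consequently, with universal constants,

$$
Q[u^2]\le Cp^2,\qquad Q[\|\omega\theta-z\|^2]\le C\epsilon p^2 .
$$

Taking $X=e_1$ in (4) gives $p\,Q[b'(u)]=Q[\omega\theta_1-z_1]\le C\sqrt\epsilon\,p$.

Now take $X=(2\theta_1+2,\theta_\perp)$. This field has divergence $p+1$ and satisfies $X^\top\nabla u=2u$. By (4), Cauchy–Schwarz and $0\le b'\le1$,

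$$
p+1=Q[X^\top(\omega\theta-z)]+2Q[u\,b'(u)]\le C(\epsilon^{1/2}+\epsilon^{1/4})\,p .
$$

This is false for small $\epsilon$. Hence $\mu_1\ge4$.

By (12), $\|\Omega\|\le\omega+2p+Q[\|\nabla u\|^2]=O(p^2)$. So (8) holds with $k=1$ and $R=4/\sqrt\epsilon$. Proposition 8 and Lemma 5 finish the proof. ∎

### A.5 Amplification

**Proposition 9.** Fix $d\ge2$ and $\varepsilon\in(0,1]$. There are an integer $B$ and constants $\alpha_0\in(0,1)$ and $C$, depending only on $(d,\varepsilon)$, with the following property.

Let $n_1\to\infty$ be a multiple of $n$, and let $D_1=n_1\operatorname{diag}(1,B,\dots,B^{d-1})$. Let $\ell\ge1$ satisfy

$$
\alpha:=\ell/\sqrt{n_1}\le\alpha_0,\qquad n_1\alpha^{-2/(d-1)-\varepsilon}\le p_* .
$$

Suppose that the current $\Omega$ is diagonal, that $\Omega\preceq2D_1$, and that all entries of $D_1^{-1/2}h$ lie in $[\ell,2\ell]$. Then a deterministic continuation of at most $p_*$ observations, with $I\preceq J_t\preceq3B^{d-1}I$ and barriers (B1), reaches (8) with conditional probability at least $1-C/\ell^2$.

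*Proof.*

*Step 1: the design.* Put $A_0=6d+130$ and $A=32A_0^2$. Take $B\ge4A^2$ and write $\beta=B^{(d-1)/2}$. Let $q$ be the least integer with $\alpha(\beta/A)^q\ge4A$, and set

$$
W_j=n_1B^{j-1},\qquad R=A\alpha(A\beta)^q,\qquad\omega=W_{q+1}.
$$

Write $A=B^\eta$. As $\alpha\to0$ with $B$ fixed, $B^q\asymp\alpha^{-2/(d-1-2\eta)}$ and $R\asymp B^{2\eta q}$. Choose $B$ so large that $\eta<1/4$ and

$$\frac{2(1+4\eta)}{d-1-2\eta}<\frac2{d-1}+\varepsilon.$$

Then, for small $\alpha_0$,

$$
16R^2W_{q+d}\le p_*,\qquad R^2n/\omega\le R^2B^{-q}\le c_0.\tag{13}
$$

Let $k(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Let $D_j$ be diagonal, with entry $W_i$ in position $k(i)$ for $j\le i<j+d$. In round $j$, write $k=k(j)$ and $k'=k(j+d-1)$, and put

$$
G_j=D_j+D_j^{1/2}(e_k-e_{k'})(e_k-e_{k'})^\top D_j^{1/2}.
$$

Then $D_j\preceq G_j\preceq3D_j$. Round $j$ consists of $W_j/n$ mini-batches with $J_t=G_j/W_j$. For $j\le q$, the last of them carries a barrier (B1) in coordinate $k$ with $r^2=p_*/(4W_{j+d})$. We stop after round $q+1$, which has no barrier. By (13), every barrier has $r\ge2R$, and at most $2W_{q+1}\le p_*$ observations are used.

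The total Gaussian score $\bar\zeta_j$ of round $j$ has law $\mathcal N(0,G_j)$. By Chebyshev's inequality, with probability at least $1-C/\ell^2$,

$$
\|D_j^{-1/2}\bar\zeta_j\|\le2^{j-d}\ell/(2d)\quad\text{for all }j.\tag{14}
$$

We work on this event.

*Step 2: the induction hypothesis.* For $i\le d$, let $y_i$ be the initial value of $h_i/\sqrt{W_i}$. Let $y_{j+d}$ be the value of $h_{k(j)}/\sqrt{W_{j+d}}$ after the barrier of round $j$. We show that this barrier has $\lambda\le64W_{j+d}$ and that

$$
\ell\,(B^{d/2}/A)^j\le y_{j+d}\le2\ell\,(AB^{d/2})^j.\tag{15}
$$

Inequality (15) holds for $j=0$. Assume both claims for the earlier rounds, and consider the state after the Gaussian steps of round $j$.

Summing geometric series, the Gaussian steps so far have contributed at most $6dD_j$ to the precision, and the barriers at most $128D_j$. Therefore

$$
D_j\preceq\Omega\preceq A_0D_j.\tag{16}
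$$

For $j\le i<j+d$ we have $y_i\ge2^{i-d}\ell$. Since $y_i$ was recorded, $h_{k(i)}$ has changed only through the scores of at most $d$ rounds. Each such round has index at most $i$, and its diagonal matrix has entry $W_i$ in position $k(i)$. So (14) gives

$$
y_i/2\le h_{k(i)}/\sqrt{W_i}\le3y_i/2 .
$$

In particular, all entries of $h$ are positive.

*Step 3: transfer to the coordinate of lowest precision.* The off-diagonal entries of $\Omega$ are nonpositive, and $\Omega_{kk'}\le-\sqrt{W_jW_{j+d-1}}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $\mu\ge0$.

Rows $k'$ and $k$ of $\Omega\mu=h$ now give $\Omega_{k'k'}\mu_{k'}\ge h_{k'}$ and $\Omega_{kk}\mu_k\ge|\Omega_{kk'}|\mu_{k'}$. Together with (16), this yields

$$
\sqrt{W_j}\,\mu_k\ge\frac{y_{j+d-1}}{2A_0^2}.\tag{17}
$$

In the other direction, $\Omega\succeq D_j$ gives

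$$
\sqrt{W_j}\,\|\mu\|\le\|D_j^{1/2}\mu\|\le\|D_j^{-1/2}h\|\le3\sqrt d\,\ell\,(AB^{d/2})^{j-1}.\tag{18}
$$

In particular, $\|\mu\|\le R$ for $j\le q+1$.

*Step 4: the barrier.* Let $j\le q$. By (16), the marginal of $\theta_k$ satisfies $W_j\le s^{-2}\le A_0W_j\le W_{j+d}/8$. By (17), (18) and $n_1\to\infty$, it also satisfies $16s^2\le m\le r/2$. Lemma 6 applies with $W=W_{j+d}$. It gives $\lambda\le64W_{j+d}$ and

$$
\tfrac1{16}B^{d/2}\sqrt{W_j}\,m\le y_{j+d}\le\tfrac32y_j+64B^{d/2}\sqrt{W_j}\,m .
$$

Substituting (17) and (18) proves (15) and closes the induction.

After round $q+1$, (15) and (17) give $\mu_k\ge\alpha(\beta/A)^q/A\ge4$. The other conditions in (8) follow from (13), (16) and (18). ∎

### A.6 Proof of Theorem 2

(a) Apply Proposition 9 at time zero, with

$$d=2,\qquad \varepsilon=1,\qquad n_1=n,\qquad \alpha=\alpha_0\wedge(\delta/\sqrt{2B}),\qquad c=\alpha^3.$$

Then $\ell=\alpha\sqrt n\to\infty$. Take $\Omega_0=nI_p$. Let $h_0$ equal $\ell D_1^{1/2}(1,1)^\top$ in the first two coordinates and zero elsewhere. Then $\|\mu_0\|^2_{\Omega_0}=\ell^2(1+B)\le\delta^2n$, so (P) holds. Condition (8) is reached with probability tending to one. Now apply Proposition 8 and Lemma 5.

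(b) Take $d=p$, and choose $\varepsilon\in(0,1]$ with $\gamma\big(\frac p{p-1}+\frac\varepsilon2\big)<1$. Fix $\ell\ge1$ so large that $C/\ell^2\le1/2$ in Proposition 9. Let $n_1$ be a multiple of $n$ in $[(\log N)^\gamma,2(\log N)^\gamma]$. Both numerical conditions of that proposition hold for large $N$.

Start with $n_1$ observations having $J_t=I$ and no barriers. Afterwards $\Omega=(1+n_1)I$ and

$$D_1^{-1/2}h\sim\mathcal N\big(0,\operatorname{diag}(1,B^{-1},\dots,B^{1-p})\big).$$

This vector lies in $[\ell,2\ell]^p$ with a positive probability that does not depend on $N$. Propositions 9 and 8 and Lemma 5 finish the proof. ∎

## Appendix B. Proofs for Section 5

Subscripts again denote time, and $\theta_0=0$. Put $F_t=\nabla^2\psi_t(0)$, $z_t=h_0+\xi_{1:t}$ and $\kappa=K_{\min}/2$. In B.1–B.3, constants depend only on $(K_{\min},K_{\max})$.

### B.1 Basic estimates

A likelihood ratio has expectation at most one. Hence

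$$\mathbb Ee^{v^\top\xi_t}\le e^{\psi_t(v)}\le e^{K_{\max}n\|v\|^2/2}\qquad(\|v\|\le1/2),$$

and in particular $\operatorname{Cov}(\xi_t)\preceq K_{\max}nI$.

Apply the Chernoff bound to $\xi_{1:t}$ with $\|v\|=\sqrt{p_*/(nt)}$. Take a union bound over a $1/2$-net of at most $5^p$ directions and over $t\le T\le e^{p_*}$. Since (P) gives $\|h_0\|\le C\sqrt{np_*}$, with probability at least $1-e^{-p_*}$,

$$
\|z_t\|\le C\sqrt{nt\,p_*}\quad\text{for all }t\le T\text{ with }nt\ge4p_*.\tag{19}
$$

Let $\tau_t=\operatorname{tr}(\Sigma_tH_t)=\operatorname{tr}(I-\Sigma_t\Omega_{t-1})$. Since $1-y\le-\log y$,

$$
0\le\tau_t\le p\wedge\log(\det\Omega_t/\det\Omega_{t-1}).\tag{20}
$$

For every $\theta'$, Gaussian integration by parts and convexity give

$$
(g_t-\nabla\psi_t(\theta'))^\top(\mu_t-\theta')+\tau_t=\Pi_t\big[(\nabla\psi_t(\theta)-\nabla\psi_t(\theta'))^\top(\theta-\theta')\big]\ge0.\tag{21}
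$$

**Lemma 10.** Let $Q=\Pi(\cdot\mid\mathbf D_{1:t})$, or let $t=1$ and $Q=\Pi_1$. If $\epsilon^2=p/(nt)+\|z_t\|^2/(nt)^2$ is below a small constant, then $Q(\mathcal B^c)\le C\epsilon^2$ and $Q[\|\theta\|]\le C\epsilon$. In the second case, also $\Omega_1\succeq\kappa nI$.

*Proof.* Let $V=\psi_{1:t}+\frac12\|\theta\|_{\Omega_0}^2-z_t^\top\theta$. In both cases $Q[\theta^\top\nabla V]=p$, by integration by parts or by (4).

Put $k=K_{\min}nt$ and $\phi(\theta)=\|\theta\|(\|\theta\|\wedge\frac12)$. For small $\epsilon$ we have $\|z_t\|\le k/4$. Convexity then gives

$$
\theta^\top\nabla V\ge k\phi-\|z_t\|\|\theta\|\ge\tfrac k2\phi-\|z_t\|^2/(2k).
$$

So $Q[\phi]\le C\epsilon^2$, which implies the first two claims. The last follows from $H_1\succeq K_{\min}n\,\Pi_1(\mathcal B)I$. ∎

**Lemma 11.** If $\|\mu_t\|^2+p_*\|\Sigma_t\|\le\epsilon^2$ with $\epsilon\le1/40$, then

$$
H_t\succeq\kappa nI,\qquad\|H_t-F_t\|\le Cn\epsilon,\qquad\|H_t\mu_t-g_t\|\le Cn\epsilon^2 .
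$$

*Proof.* Let $\Gamma=K_{\max}n$ on $\mathcal B$, and $\Gamma(\theta)=K_{\max}e^{9p_*+3\sqrt{p_*}\|\theta\|}$ elsewhere. By (A),

$$
\|\nabla^2\psi_t(\theta)-F_t\|\le\Gamma(\theta)\|\theta\|,\qquad\|\nabla\psi_t(\theta)-F_t\theta\|\le\Gamma(\theta)\|\theta\|^2.\tag{22}
$$

Gaussian concentration gives $\Pi_t(\mathcal B^c)\le e^{-p_*/(32\epsilon^2)}\le1/2$, which proves the first claim. It also gives $\Pi_t[e^{12\sqrt{p_*}\|\theta\|}]\le e^{8p_*}$. By Cauchy–Schwarz, these two bounds imply $\Pi_t[\Gamma^2]\le Cn^2$.

Now integrate (22), using $\Pi_t[\|\theta\|^4]\le3\epsilon^4$ and the identity

$$H_t\mu_t-g_t=(H_t-F_t)\mu_t-\Pi_t[\nabla\psi_t-F_t\theta].\qquad∎$$

### B.2 The recursion after localization

**Proposition 12.** There is a constant $C_0$ with the following property. Let $x\ge p_*$ and $nt_1\ge C_0x$, and put $\epsilon_t=\sqrt{x/(nt)}$. Suppose that

$$
\Omega_{t_1}\succeq\kappa nt_1I,\qquad\|h_{t_1}\|\le\sqrt{nt_1x},\qquad\|z_t\|\le\sqrt{ntx}\quad(t_1\le t\le T).
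$$

Let $\Delta=\|h_{t_1}-z_{t_1}\|+\epsilon_{t_1}\|\Omega_{t_1}-\Omega_0-F_{1:t_1}\|$. Then for $t_1\le t\le T$,

$$
d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)\le C\,\frac{x\log(et)+\Delta}{\sqrt{nt}} .
$$

*Proof.* The constants $C$ below do not depend on $C_0$.

*Step 1: stability.* We show by induction that $\Omega_t\succeq\kappa ntI$ and $\|h_t\|\le4\sqrt{ntx}$. Assume this at time $t-1\ge t_1$. Then $\|\mu_{t-1}\|\le C\epsilon_t\le1/2$.

Put $v=\mu_t-\mu_{t-1}$. By (3), (20) and (21) with $\theta'=\mu_{t-1}$,

$$
\kappa n(t-1)\|v\|^2\le(\xi_t-g_t)^\top v\le\|\xi_t-\nabla\psi_t(\mu_{t-1})\|\,\|v\|+p .
$$

Since $\|\xi_t\|\le2\sqrt{ntx}$ and $\|\nabla\psi_t(\mu_{t-1})\|\le Cn\epsilon_t$, we get $\|\mu_t\|\le C\epsilon_t$. Also $p_*\|\Sigma_t\|\le p_*\|\Sigma_{t-1}\|\le C\epsilon_t^2$. For large $C_0$, Lemma 11 gives

$$
H_t\succeq\kappa nI,\qquad\|H_t-F_t\|\le C\sqrt{nx/t},\qquad\|H_t\mu_t-g_t\|\le Cx/t .
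$$

Summing (3),

$$
\|h_t\|\le\|h_{t_1}\|+\|z_t-z_{t_1}\|+Cx\log(t/t_1)\le(3+C\epsilon_{t_1})\sqrt{ntx}.
$$

This closes the induction when $C_0$ is large. The same sums give

$$
\|h_t-z_t\|+\epsilon_t\|\Omega_t-\Omega_0-F_{1:t}\|\le\Delta+Cx\log(et).\tag{23}
$$

*Step 2: total variation.* We use the following logarithmic Sobolev inequality (Bobkov and Ledoux, 2000). If $P\propto e^{-V}$ on a convex set and $\nabla^2V\succeq kI$ there, then

$$\mathrm{KL}(Q\|P)\le(2k)^{-1}Q\big[\|\nabla\log(dQ/dP)\|^2\big].$$

Let $P$ and $Q$ be the full posterior and $\Pi_t$, each conditioned on $\mathcal B$, and take $k=K_{\min}nt$. By Lemma 10 and Step 1, conditioning changes each measure by at most $C\epsilon_t^2$ in total variation. On $\mathcal B$,

$$
\nabla\log\frac{dQ}{dP}=\big(\nabla\psi_{1:t}(\theta)-F_{1:t}\theta\big)+(\Omega_0+F_{1:t}-\Omega_t)\theta+(h_t-z_t).
$$

The first term has norm at most $K_{\max}nt\|\theta\|^2$, and $Q[\|\theta\|^4]\le C\epsilon_t^4$. By (23), the $L^2(Q)$ norm of the whole expression is at most $C(x\log(et)+\Delta)$. Pinsker's inequality completes the proof. ∎

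### B.3 Proof of Theorem 3

Work on the event (19). Lemma 10 gives $\Omega_1\succeq\kappa nI$ and $\|\mu_1\|\le C\sqrt{p_*/n}$. Lemma 11 and (3) then give $\|H_1-F_1\|\le C\sqrt{np_*}$ and $\|h_1-z_1\|\le Cp_*$.

Proposition 12 therefore applies with $t_1=1$, with $x$ a fixed multiple of $p_*$, and with $\Delta\le Cp_*$, once $n/p_*$ exceeds a large constant. ∎

### B.4 Proof of Theorem 4

Write $\Lambda=\log N$, which equals $p_*$ for large $N$. Condition (P) holds for large $N$. Constants may now depend on all the fixed quantities in the theorem.

Take $x$ to be a fixed multiple of $\Lambda$, with $x\ge\Lambda$, such that (19) gives $\|z_t\|\le\sqrt{ntx}$. Let $C_1$ be a large constant. If $n\ge C_1\Lambda$, Theorem 3 gives the result. Otherwise put $t_1=\lceil C_1\Lambda/n\rceil$, so that $2\le t_1\le T$ and $C_0x\le nt_1\le2C_1\Lambda$. We show that the recursion stays near zero until time $t_1$.

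The event $\mathcal E=\{\|z_1\|^2\le n\log\Lambda\}$ has probability tending to one. On $\mathcal E$, Lemma 10 gives

$$
\Omega_1\succeq\kappa nI,\qquad\|\mu_1\|^2\le Cn^{-1}\log\Lambda.\tag{24}
$$

Put $\rho=(\log\Lambda)^{-3}$. Since $n\ge\Lambda^\gamma$ with $\gamma>0$, we have $\|\mu_1\|\le\rho$ on $\mathcal E$.

*Step 1: the precision added in one step.* Suppose that $\mathcal E$ holds and $\|\mu_t\|\le\rho$. Since $\operatorname{tr}\Sigma_t\le p/(\kappa n)=o(1)$, we have $\Pi_t(\mathcal B)\ge1/2$ and so $H_t\succeq\kappa nI$. We claim that

$$
\|H_t\|\le Cn+C\big(\tau_t\sqrt\Lambda+e^{-\Lambda}\big)\|\Omega_t\|^{1/2}.\tag{25}
$$

For $\|\theta\|\ge1/4$, convexity gives $\psi_t(\theta)\ge K_{\min}n\|\theta\|/8$. Let $r_0>0$ be a small constant, and let $\theta''=\mu_t+r_0\nabla\psi_t(\theta)/\|\nabla\psi_t(\theta)\|$. Evaluate the tangent plane of $\psi_t$ at $\theta$ at the point $\theta''$. This gives

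$$
\begin{aligned}
(\nabla\psi_t(\theta)-\nabla\psi_t(\mu_t))^\top(\theta-\mu_t)
&\ge r_0\|\nabla\psi_t(\theta)\|+\psi_t(\theta)-\psi_t(\theta'')-2K_{\max}n\rho\|\theta\|\\
&\ge r_0\|\nabla\psi_t(\theta)\|,
\end{aligned}
$$

because $\psi_t(\theta'')\le2K_{\max}nr_0^2$. The left side is nonnegative for all $\theta$, and its $\Pi_t$-mean is $\tau_t$ by (21). Therefore

$$
\Pi_t\big[\|\nabla\psi_t\|\,\mathbf 1\{\|\theta\|\ge1/4\}\big]\le\tau_t/r_0.\tag{26}
$$

Let $\chi:\mathbb R^p\to[0,1]$ be a fixed smooth function that equals one for $\|\theta\|\le1/4$ and vanishes outside $\mathcal B$. For a unit vector $v$, integration by parts gives

$$
v^\top H_tv=\Pi_t[\partial_v(\chi\,\partial_v\psi_t)]+\|v\|_{\Omega_t}\,\Pi_t[(1-\chi)\,\partial_v\psi_t\cdot Z],
$$

where $Z=v^\top\Omega_t(\theta-\mu_t)/\|v\|_{\Omega_t}$ is standard normal under $\Pi_t$. The first term is at most $Cn$.

Split the last expectation at $|Z|=C_2\sqrt\Lambda$. By (26), the part with smaller $|Z|$ is at most $C\tau_t\sqrt\Lambda$. By (22), $\Pi_t[\|\nabla\psi_t\|^2]\le e^{C\Lambda}$. So for a large constant $C_2$, Cauchy–Schwarz bounds the other part by $e^{-\Lambda}$. This proves (25).

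*Step 2: the accumulated precision.* Suppose that $\mathcal E$ holds, that $t\le t_1$, and that $\|\mu_s\|\le\rho$ for all $s\le t$. By (20) and $\Omega_1\succeq I$, we have $\tau_{1:t}\le p+p\log\|\Omega_t\|$. Summing (25) gives

$$\|\Omega_t\|\le C\Lambda+C\sqrt{\Lambda\|\Omega_t\|}\,\log\|\Omega_t\|.$$

Together with $H_s\succeq\kappa nI$, this yields

$$
\kappa ntI\preceq\Omega_t\preceq C\Lambda(\log\Lambda)^2I,\qquad\tau_{1:t}\le C\log\Lambda.\tag{27}
$$

*Step 3: the mean.* Define

$$
\Phi_t=\frac{\|\mu_t\|^2_{\Omega_t}}{\det\Omega_t},\qquad\Psi_t=\frac{\|\mu_t\|^2_{\Omega_{t-1}}}{\det\Omega_{t-1}} .
$$

The eigenvalues of $\Omega_{t-1}^{-1}\Omega_t$ are all at least one, so the largest is at most their product. Hence $\Phi_t\le\Psi_t$. By (24),

$$\Phi_1\le\|\mu_1\|^2(\kappa n)^{1-p}\le Cn^{-p}\log\Lambda\quad\text{on }\mathcal E.$$

By (3), $\mu_t+\Sigma_{t-1}g_t=\mu_{t-1}+\Sigma_{t-1}\xi_t$. Take squared $\Omega_{t-1}$-norms, and use $g_t^\top\mu_t\ge-\tau_t$, which is (21) with $\theta'=0$. This gives

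$$
\Psi_t\le\Phi_{t-1}+\frac{2\xi_t^\top\mu_{t-1}+\xi_t^\top\Sigma_{t-1}\xi_t+2\tau_t}{\det\Omega_{t-1}}.\tag{28}
$$

Let $\sigma=t_1\wedge\inf\{t\ge1:\|\mu_t\|>\rho\}$, so that $\sigma\ge2$ on $\mathcal E$. Sum (28) over $2\le t\le\sigma$ and take expectations on $\mathcal E$. For these $t$, (27) holds at time $t-1$, so every denominator is at least $(\kappa n)^p$. The three terms are bounded as follows.

- The terms linear in $\xi_t$ are integrable martingale differences.
- The conditional mean of $\xi_t^\top\Sigma_{t-1}\xi_t$ is at most $C/(t-1)$, and these bounds sum to at most $C\log\Lambda$.
- By (20) and (27), $\tau_{1:\sigma}\le p+C\log\Lambda$.

Thus $\mathbb E[\Psi_\sigma\mathbf 1_{\mathcal E}]\le Cn^{-p}\log\Lambda$. Since $\|\mu_\sigma\|^2\le\Psi_\sigma\|\Omega_{\sigma-1}\|^{p-1}$, we conclude that

$$
\mathbb E\big[\|\mu_\sigma\|^2\mathbf 1_{\mathcal E}\big]\le C\,\frac{\Lambda^{p-1}}{n^p}(\log\Lambda)^{2p-1}=o(\rho^2).
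$$

The last step uses $\gamma p>p-1$.

*Step 4: conclusion.* By Markov's inequality, with probability tending to one, $\|\mu_t\|\le\rho$ for all $t\le t_1$. Then (27) holds at time $t_1$, and $\|h_{t_1}\|\le C\Lambda/\log\Lambda\le\sqrt{nt_1x}$.

On the further event (19), Proposition 12 applies with $\Delta\le C\Lambda(\log\Lambda)^2$. At $t=T$ it gives the bound $C\Lambda^2/\sqrt N$. ∎
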